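# John Ellipsoids in Nearly Linear Time Beyond Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The John ellipsoid of a symmetric polytope $P=\{x\in\mathbb R^d:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$, is its largest inscribed ellipsoid. Cao, Li, Song, Yang and Zhou compute a $(1+\epsilon)$-approximation in time $\widetilde O(n\tau^2/\epsilon)$, where $\tau$ is the treewidth of the dual graph of $A$. We ask whether large treewidth is really an obstacle.

We give a deterministic $\widetilde O(n/\epsilon)$-time algorithm for every matrix whose dual graph is planar or excludes a fixed minor, although such graphs can have treewidth $\Theta(\sqrt d)$. The algorithm allows arbitrary real entries, does not use fast matrix multiplication, and extends to graphs with strongly sublinear separators.

We also prove lower bounds for randomized algebraic computation trees, in terms of the matrix multiplication exponent $\omega$. Approximating the leverage scores of a planar matrix just once takes $\Omega(d^{\omega/2})$ operations. So unless $\omega=2$, the John ellipsoid is polynomially cheaper than one step of the standard iteration for computing it. Finally, any polynomial improvement of our dependence on $\epsilon$ would itself yield a subcubic matrix multiplication algorithm.

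## 1 Introduction

Every convex body contains a unique ellipsoid of maximum volume [Joh48]. This ellipsoid is used to round convex bodies, and computing it is dual to the D-optimal design problem in statistics [Tod16].

We consider the polytope $P=\{x:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$ has rank $d$ and rows $a_i^\top$. Write $Q(w)=\sum_iw_ia_ia_i^\top$. Following [CCLY19], a *$(1+\epsilon)$-approximation* is a vector $w\ge0$ with
$$\sum_iw_i=d,\qquad a_i^\top Q(w)^{-1}a_i\le1+\epsilon\quad\text{for all }i.$$
The ellipsoid $E=\{x:x^\top Q(w)x\le1\}$ then satisfies $(1+\epsilon)^{-1/2}E\subseteq P\subseteq\sqrt d\,E$. The inner ellipsoid has at least $e^{-\epsilon d/2}$ times the optimal volume [CCLY19, Lemma 2.3].

Cohen, Cousins, Lee and Yang [CCLY19] find such weights with $O(\epsilon^{-1}\log(n/d))$ leverage score computations. Cao, Li, Song, Yang and Zhou [CLS+25] speed up each computation, either by sketching or by sparse Cholesky factorization. The second method depends on the treewidth $\tau$ of the *dual graph* of $A$, in which two columns are adjacent when some row is nonzero in both.

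Many sparse matrices have large treewidth. If the variables lie on a two-dimensional grid and each constraint involves neighbouring variables, then $\tau=\Theta(\sqrt d)$ and the bound $n\tau^2$ is quadratic. Nested dissection lowers the cost of a factorization to about $d^{\omega/2}$. This raises the following question.

> *Is approximating the John ellipsoid of a sparse matrix as expensive as factorizing it once?*

We show that the global factorization can be avoided.

### 1.1 Algorithm for Small Separators

Roughly, a graph is $\alpha$-separable if its $k$-vertex subgraphs have balanced separators of size $O(k^\alpha)$ (Definition 2.2). Throughout, $\epsilon\in(0,1/2]$ and $L=\log\frac{4n}{\epsilon d}$.

**Theorem 1.1 (Main result I, small separators).** *Suppose the dual graph of $A$ is $\alpha$-separable, with $1/2\le\alpha<1$. A deterministic algorithm computes a $(1+\epsilon)$-approximation in time*
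$$O\Big(n\log d+\epsilon^{-1}nL+\epsilon^{-\frac{3\alpha-1}{1-\alpha}}\,dL^2\log^2(1/\epsilon)\Big).$$
*In particular, the time is $\widetilde O(n/\epsilon)$ if the dual graph is planar or excludes a fixed minor.*

Up to logarithms, this is the bound that [CLS+25] obtain for constant treewidth. For $\alpha=2/3$, the exponent of three-dimensional meshes, the time is $\widetilde O(n/\epsilon+d/\epsilon^3)$.

| Reference | Total time, planar dual graph |
|---|---|
| [CCLY19] | $\epsilon^{-1}nd^2$ |
| [CLS+25], sketching | $\epsilon^{-2}n+\epsilon^{-3}d^\omega$ |
| [CLS+25], treewidth | $\epsilon^{-1}nd$ |
| [CCLY19] combined with nested dissection [LRT79] | $\epsilon^{-1}(n+d^{3/2})$ |
| The same, with fast matrix multiplication | $\epsilon^{-1}(n+d^{\omega/2})$ |
| **Theorem 1.1** | $\epsilon^{-1}n$ |

*Table 1. Logarithmic factors and $o(1)$ terms next to $\omega$ are omitted.*

### 1.2 Lower Bounds

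Our lower bounds hold for randomized algorithms that use $+,-,\times,\div$ and comparisons on real numbers (Section 7). The algorithm of Theorem 1.1 is of this kind.

**Theorem 1.2 (Main result II, lower bounds).** *The following hold already for $n\le40d$.*

1. *For planar dual graphs, computing estimates that lie between the leverage scores and twice the leverage scores costs $\Omega(d^{\omega/2})$.*
2. *For planar dual graphs, a $(1+\epsilon)$-approximation costs $\Omega\big(d\min\{1/\epsilon,\sqrt d\}^{\omega-2}\big)$.*
3. *For dual graphs of treewidth $\tau$, with $1\le\tau<d$, a $3/2$-approximation costs $\Omega(d\tau^{\omega-1})$.*

Part 1 shows that, if $\omega>2$, no method that computes the leverage scores of $A$ can run in nearly linear time.

The proof of Part 2 turns an $O(d\epsilon^{-\gamma})$-time algorithm into a bound $O(m^{2+\gamma})$ on the border rank of $m\times m$ matrix multiplication. Thus lowering our exponent $\gamma=1$ requires subcubic matrix multiplication.

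Part 3 addresses the request for a lower bound in [CLS+25]. It is tight for $n=O(d)$ (Remark 6.3), and for $\tau=d-1$ it gives $\Omega(d^\omega)$.

**Roadmap.** Sections 2 and 3 give the definitions, and Section 4 outlines the ideas. Section 5 analyzes an algorithm for an arbitrary tree decomposition. Section 6 proves Theorem 1.1, and Section 7 proves Theorem 1.2. Related work and two deferred proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

Time counts exact arithmetic operations and comparisons, and $\widetilde O$ hides powers of $\log(n/\epsilon)$. Logarithms are natural, and $\preceq$ is the Loewner order. A matrix indexed by a subset of the columns is padded with zeros when necessary. The leverage score of row $i$ is $\max_{x\ne0}(a_i^\top x)^2/\|Ax\|_2^2$. These scores sum to $d$.

### 2.2 Treewidth and Separators

**Definition 2.1 (Tree decomposition).** A tree decomposition of $A$ is a rooted tree of maximum degree at most three whose nodes $u$ carry a *bag* $F_u\subseteq[d]$ and a set $R_u$ of rows, such that:

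- the sets $R_u$ partition the rows, and each row in $R_u$ is supported in $F_u$;
- the nodes whose bags contain a given column form a nonempty connected subtree.

For a node $u$ and an edge $e=uv$, put $m_u=|F_u|+1$, $m_e=\max\{m_u,m_v\}$ and $I_e=F_u\cap F_v$. Define
$$W_2=\sum_um_u^2,\qquad W_3=\sum_um_u^3,\qquad N=\sum_u|R_u|m_u^2 .$$

Row supports are cliques of the dual graph, so the least possible value of $\max_u|F_u|-1$ is its treewidth.

**Definition 2.2 (Separable graph).** A graph is *$\alpha$-separable* if every induced subgraph on $k$ vertices has $O(k)$ edges, and has a set of $O(k^\alpha)$ vertices whose removal leaves components of size at most $2k/3$. This set must be computable in deterministic $O(k)$ time. The implicit constants are fixed for the graph class.

Planar graphs are $1/2$-separable [LT79]. So are graphs excluding a fixed minor, by [AST90] and the linear-time algorithm of [BKL+26, Theorem 2].

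### 2.3 Schur Complement

Let $K\succeq0$ be indexed by $I\sqcup J$. The Schur complement $\operatorname{Sc}(K,I)$ is the matrix of the quadratic form $y\mapsto\min\{x^\top Kx:x_I=y\}$. The following standard facts come from completing the square.

**Fact 2.3.**

1. $\operatorname{Sc}(K,I)$ is monotone in $K$, and $0\preceq\operatorname{Sc}(K,I)\preceq K$. If $X\succeq0$ is supported on $I$, then $\operatorname{Sc}(K+X,I)=\operatorname{Sc}(K,I)+X$.
2. If $K\succ0$, then $\det K=\det K_{JJ}\det\operatorname{Sc}(K,I)$ and $(K^{-1})_{II}=\operatorname{Sc}(K,I)^{-1}$. Moreover, $x^\top(K-\operatorname{Sc}(K,I))x=z^\top K_{JJ}z$ for $z=x_J+K_{JJ}^{-1}K_{JI}x_I$.
3. If $K\succ0$, then $\operatorname{Sc}(K+gg^\top,I)=\operatorname{Sc}(K,I)+yy^\top$, where
$$y=\frac{g_I-K_{IJ}K_{JJ}^{-1}g_J}{\sqrt{1+g_J^\top K_{JJ}^{-1}g_J}}.$$

We store each rank-one matrix as a scalar times an outer product, so no square root is ever evaluated.

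## 3 Problem Formulation

It is convenient to drop the normalization $\sum_iw_i=d$.

**Definition 3.1 (Cover).** A vector $c\ge0$ is a *cover* of $A$ if $a_ia_i^\top\preceq Q(c)$ for all $i$. Its *mass* is $\|c\|_1$.

Equivalently, $Q(c)\succ0$ and $a_i^\top Q(c)^{-1}a_i\le1$ for all $i$. A cover of mass at most $(1+\epsilon)d$ rescales to a $(1+\epsilon)$-approximation, and conversely. The exact John weights $w^*$ form a cover of mass $d$ [Tod16]. Put $\ell^*=\log\det Q(w^*)$.

**Lemma 3.2 (Duality).** *Every cover $c$ satisfies $\ell^*\le\log\det Q(c)\le\ell^*+\|c\|_1-d$.*

*Proof.* For any two covers $c,c'$,
$$\log\det Q(c')-\log\det Q(c)\le\operatorname{tr}\big(Q(c)^{-1}Q(c')\big)-d\le\|c'\|_1-d.$$
Apply this to $c$ and $w^*$ in both orders. ∎

**Lemma 3.3 (Enlarging the column space).** *If the column space of $\widehat A$ contains that of $A$, then every cover of $\widehat A$ is a cover of $A$.*

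*Proof.* The vector $c$ is a cover exactly when $y_i^2\le\sum_jc_jy_j^2$ for every $i$ and every $y$ in the column space. ∎

## 4 Technical Overview

We describe the planar case.

**Splitting columns.** Cut the dual graph into pieces with $O(\epsilon^{-2})$ columns, and give each piece a private copy of the columns it shares. This enlarges the column space by at most $\epsilon d$ dimensions. By Lemma 3.3, the pieces can be solved independently, however ill-conditioned $A$ is. With classical arithmetic, factorizing all pieces costs $O(d/\epsilon)$. Running the fixed-point iteration on them would therefore cost about $d/\epsilon^2$. To reach $d/\epsilon$, we factorize only once.

**Monotone sweeps.** We replace the fixed-point iteration by a method in which weights only increase. A threshold $t$ decreases geometrically, and each sweep raises the weights until $a_i^\top Q(w)^{-1}a_i\le t$ for all $i$. An outdated Schur complement is now a valid lower bound on the current one. Using it may waste mass, but it cannot invalidate the cover.

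**Lazy propagation.** We pass a rank-one change across a separator of size $m$ only when its relative size is at least $\delta$. This happens $\widetilde O(m/\delta)$ times, at a cost of $O(m^2)$ each, and the total error it causes is $\widetilde O(\delta m)$. We take $\delta\approx\epsilon m$. Since $\sum m^2=\widetilde O(d)$ over all separators, the time is $\widetilde O(d/\epsilon)$ and the error is $O(\epsilon d)$.

**Lower bounds.** In each of many nearly singular blocks we hide one row that must receive a large weight. An algorithm can only find these rows by testing polynomials whose leading terms are divisible by the determinants of the blocks. Such polynomials are as hard as many independent matrix products.

## 5 Analysis of the Lazy Algorithm

This section makes no assumption on the dual graph.

**Theorem 5.1 (One factorization suffices).** *Given a tree decomposition of $A$, Algorithm 1 returns a cover of mass at most $(1+\epsilon)d$ in time*
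$$O\big(LW_3+\epsilon^{-1}LN+\epsilon^{-1}L^2W_2^2/d\big).$$

### 5.1 The Algorithm

Let $D_u=\sum_{i\in R_u}w_ia_ia_i^\top$. We maintain a matrix $K_u\succ0$ on each bag $F_u$ and a matrix $T_e\succ0$ on each set $I_e$. For $e=uv$, the *backlog* from $u$ to $v$ is
$$B_{uv}=\operatorname{Sc}(K_u,I_e)-T_e.$$
The invariants are
$$Q(w)=\sum_uK_u-\sum_eT_e,\qquad K_u\succeq D_u,\qquad B_{uv}\succeq0.\tag{1}$$

**Initialization.** Start with $w=\mathbf 1$. One upward and one downward pass of Gaussian elimination compute, for all directed edges,
$$M_{uv}=\operatorname{Sc}\Big(D_u+\sum_{z\sim u,\ z\ne v}M_{zu},\ I_{uv}\Big).$$
This takes time $O(N+W_3)$. Set $K_u=D_u+\sum_{z\sim u}M_{zu}$ and $T_{uv}=M_{uv}+M_{vu}$. Then (1) holds and all backlogs vanish. Different branches at $u$ share only columns of $F_u$, so the minimizations in different branches are independent. Hence initially
$$K_u=\operatorname{Sc}(Q(\mathbf 1),F_u)\succ0,\qquad T_e=\operatorname{Sc}(Q(\mathbf 1),I_e)\succ0.$$

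**Operations.** The state changes in two ways.

- A *raise* of row $i\in R_u$ by $\Delta>0$ adds $\Delta$ to $w_i$ and $\Delta a_ia_i^\top$ to $K_u$.
- A *send* from $u$ to $v$ takes a matrix $ff^\top\preceq B_{uv}$ and adds it to both $T_{uv}$ and $K_v$.

Both preserve (1), by Fact 2.3(1). A send from $u$ to $v$ subtracts $ff^\top$ from $B_{uv}$ and leaves $B_{vu}$ unchanged.

Set
$$\eta=\epsilon/4,\qquad\kappa=\frac{\eta d}{15LW_2},\qquad\delta_e=\min\{1,\kappa m_e\}.$$
A *flush* from $u$ to $v$ along $e$ is a sequence of sends, each with $f^\top T_e^{-1}f\ge\delta_e$, after which $B_{uv}\preceq\delta_eT_e$. Section 5.3 shows how to carry it out.

> **Algorithm 1 (Lazy monotone sweeps).**
>
> 1. Initialize as above, and set $t\leftarrow1$.
> 2. While $t\|w\|_1>(1+\epsilon)d$, perform a *sweep*: set $t\leftarrow t/(1+\eta)$, and walk a depth-first tour that starts and ends at the root.
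>    - On the first visit to $u$, process each $i\in R_u$ in turn. Compute $\tilde\sigma=a_i^\top K_u^{-1}a_i$. If $\tilde\sigma>t$, raise row $i$ by $\Delta=1/t-1/\tilde\sigma$.
>    - Before each move from $u$ to a neighbour $v$, flush from $u$ to $v$.
> 3. Return $tw$.

### 5.2 Correctness

Define $\Psi=\sum_u\log\det K_u-\sum_e\log\det T_e$.

**Lemma 5.2 (Local certificates).** *At all times, $K_u\preceq Q(w)$ for every $u$. Initially $\Psi=\log\det Q(\mathbf 1)$, and after each sweep*
$$\Psi\le\log\det Q(w)+\sum_e\delta_e|I_e|.$$

*Proof.* For $z\ne u$, let $e(z)$ be the edge leaving $z$ towards $u$. By (1),
$$Q(w)-K_u=\sum_{z\ne u}(K_z-T_{e(z)}).$$
Each term is positive semidefinite, because $K_z\succeq\operatorname{Sc}(K_z,I_{e(z)})\succeq T_{e(z)}$.

Now let $I_u$, $T_u$ and $B_u$ refer to the edge from $u$ to its parent, with $I_u=\emptyset$ at the root. Put $J_u=F_u\setminus I_u$. Then
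$$Q(w)=Q'+\sum_uB_u,\qquad Q'=\sum_u\big(K_u-\operatorname{Sc}(K_u,I_u)\big).$$
The sets $J_u$ partition the columns, and each column of $I_u$ belongs to $J_z$ for a proper ancestor $z$ of $u$. By Fact 2.3(2), a unitriangular change of variables makes $Q'$ block diagonal with blocks $(K_u)_{J_uJ_u}$. Therefore
$$\log\det Q'=\sum_u\log\det K_u-\sum_{u\ne\text{root}}\log\det(T_u+B_u).$$
Initially all $B_u$ vanish, which gives the claimed equality. After a sweep $B_u\preceq\delta_eT_u$ on each edge $e$, since the tour flushed when it last left the subtree of $u$. Together with $Q'\preceq Q(w)$, this gives the inequality. ∎

Put $k^*=\lceil3L/\eta\rceil$. Since $L=\log(n/(\eta d))>1$, we have $\log(1/t)\le4L$ during the first $k^*$ sweeps.

**Lemma 5.3 (Feasibility and growth).** *After each sweep, $tw$ is a cover. During the first $k^*$ sweeps, $\log\det T_e$ increases by at most $4L|I_e|$.*

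*Proof.* By the Sherman–Morrison formula, a raise makes $a_i^\top K_u^{-1}a_i$ equal to $t$. So once row $i$ has been processed, $a_ia_i^\top\preceq tK_u\preceq tQ(w)$. The matrix $Q(w)$ only grows afterwards, which proves the first claim.

Since $K_u\succeq w_ia_ia_i^\top$, a raise leaves $w_i\le1/t$. Hence $w\le\mathbf 1/t$ at all times, and $T_e\preceq K_u\preceq Q(\mathbf 1)/t$ for an endpoint $u$ of $e$. Taking Schur complements onto $I_e$ shows that $T_e$ is at most $1/t$ times its initial value. ∎

Let $\Gamma$ be $\log\det Q(\mathbf 1)$ plus the sum of $\log(1+\Delta\tilde\sigma)$ over all raises so far. If the estimates $\tilde\sigma$ were exact, $\Gamma$ would equal $\log\det Q(w)$.

**Lemma 5.4 (Total error of laziness).** *After each of the first $k^*$ sweeps,*
$$\log\det Q(w)\le\Gamma\le\log\det Q(w)+\eta d.$$

*Proof.* Lemma 5.2 gives $a_i^\top Q(w)^{-1}a_i\le\tilde\sigma$. So a raise increases $\log\det Q(w)$ by at most $\log(1+\Delta\tilde\sigma)$, which proves the left inequality.

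A raise changes $\Gamma$ and $\Psi$ by the same amount. Now consider a send from $u$ to $v$ along $e$. The reverse backlog $B_{vu}$ changes only while the tour is on the $v$-side of $e$. Either the tour has never been there, or it flushed when it last left. Since $T_e$ only grows, $B_{vu}\preceq\delta_eT_e$ at the time of the send.

Let $\varphi=f^\top T_e^{-1}f$. The send increases $\log\det T_e$ by $\log(1+\varphi)$. It increases $\log\det K_v$ by
$$\log\big(1+f^\top(T_e+B_{vu})^{-1}f\big)\ge\log\Big(1+\frac{\varphi}{1+\delta_e}\Big)\ge(1-\delta_e)\log(1+\varphi).$$
So $\Psi$ drops by at most $\delta_e$ times the increase of $\log\det T_e$. By Lemmas 5.2 and 5.3,
$$\Gamma-\log\det Q(w)\le(4L+1)\sum_e\delta_e|I_e|\le5L\kappa\sum_em_e^2\le15L\kappa W_2=\eta d,$$
where the third step uses that the tree has degree at most three. ∎

**Lemma 5.5 (Number of sweeps).** *Algorithm 1 performs fewer than $k^*$ sweeps.*

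*Proof.* Let $t_k$, $\Gamma_k$ and $\mu_k=t_k\|w\|_1$ be the values after sweep $k\le k^*$, with $k=0$ denoting the start. Note that $\mathbf 1$ is a cover. Define
$$\Phi_k=\mu_k-d+2\eta d-(\Gamma_k+d\log t_k-\ell^*).$$
Lemma 3.2, applied to the cover $t_kw$, and Lemma 5.4 give
$$\eta d\le\Phi_k\le\mu_k-d+2\eta d.\tag{2}$$

Each raise in sweep $k$ adds $\log(\tilde\sigma/t_k)\ge1-t_k/\tilde\sigma=t_k\Delta$ to $\Gamma$. Hence $\Gamma_k-\Gamma_{k-1}\ge\mu_k-\mu_{k-1}/(1+\eta)$, and
$$\Phi_k-\Phi_{k-1}\le-\frac{\eta}{1+\eta}\,\mu_{k-1}+\eta d=-\frac{\eta}{1+\eta}\big(\mu_{k-1}-d-\eta d\big).$$
Sweep $k$ is performed only if $\mu_{k-1}-d>4\eta d$. In that case (2) gives $\mu_{k-1}-d-\eta d\ge\Phi_{k-1}/2$, so $\Phi_k\le(1-0.4\eta)\Phi_{k-1}$.

Since $\Phi_0\le n$, performing sweep $k^*$ would give $\Phi_{k^*}\le ne^{-1.2L}<\eta d$. This contradicts (2). ∎

### 5.3 Running Time

**Lemma 5.6 (Deterministic flushing).** *After $O(W_3)$ preprocessing, flushes can be implemented with a cost of $O(1)$ per flush, $O(m_u^2)$ per raise at $u$, and $O(m_e^2)$ per send along $e$.*

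*Proof.* At each node $u$ we maintain $K_u^{-1}$. For each incident edge $e$, we also maintain the inverse of the block of $K_u$ on $F_u\setminus I_e$. A rank-one change of $K_u$ updates these in time $O(m_u^2)$. By Fact 2.3(3), it adds at most one explicit term $yy^\top$ to each outgoing backlog. We put this term in a queue for that directed edge.

Fix a directed edge and drop the subscripts. Write $B=C+(\text{queued terms})$, where initially $C=0$. We keep $C\succeq0$ and $Z:=\delta T-C\succ0$, and we maintain $Z^{-1}$. A flush empties the queue, processing each term $yy^\top$ as follows.

1. Add $yy^\top$ to $C$ and leave $Z$ unchanged. Now $Z=\delta T-C+yy^\top$.
2. While $q:=y^\top Z^{-1}y\ge1$, put $x=Z^{-1}y$ and $f=Cx/\sqrt{x^\top Cx}$. Send $ff^\top$, subtract it from $C$, and add $(1+\delta)ff^\top$ to $Z$.
3. Subtract $yy^\top$ from $Z$.

In Step 2 we have $x^\top(\delta T-C)x=q-q^2\le0$, so $x^\top Cx\ge\delta x^\top Tx>0$. The Cauchy–Schwarz inequality gives $ff^\top\preceq C\preceq B$, and also
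$$f^\top T^{-1}f\ge\frac{(f^\top x)^2}{x^\top Tx}=\frac{x^\top Cx}{x^\top Tx}\ge\delta.$$
So the send is of the required kind. The loop terminates, because each send multiplies $\det T$ by at least $1+\delta$ while $T+B$ stays fixed. At that point $q<1$, so Step 3 restores $Z=\delta T-C\succ0$. Once the queue is empty, $B=C\preceq\delta T$.

A send also adds $\delta ff^\top$ to the matrix $Z$ of the reverse direction. All these changes have rank one, and each raise or send creates at most three queued terms. The Sherman–Morrison formula gives the stated costs. ∎

*Proof of Theorem 5.1.* Correctness follows from Lemmas 5.3 and 5.5. Initialization costs $O(N+W_3)$. Apart from sends, each of the $O(L/\epsilon)$ sweeps costs $O(N+W_2)$.

A send along $e$ increases $\log\det T_e$ by at least $\log(1+\delta_e)\ge\delta_e/2$. By Lemma 5.3, the number of such sends is at most
$$8L|I_e|/\delta_e\le8L(m_e+1/\kappa).$$
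Their total cost over all edges is $O(LW_3+LW_2/\kappa)$. Substituting $\kappa$ and using $W_2\ge d$ completes the proof. ∎

## 6 Analysis of the Small Separator Algorithm

We use a standard form of simultaneous bisection, proved in Appendix B.

**Lemma 6.1 (Bisection).** *Fix $\gamma>0$. Given an $\alpha$-separable graph on $k$ vertices and a vertex subset $Z$, one can find in $O(k)$ time a partition $X,S,Y$ of the vertices, with no edges between $X$ and $Y$, such that*
$$|S|\le C_\gamma k^\alpha,\qquad|X|,|Y|\le(\tfrac12+\gamma)k,\qquad|X\cap Z|,|Y\cap Z|\le(\tfrac12+\gamma)|Z|.$$

**Lemma 6.2 (Splitting).** *Let $A$ be as in Theorem 1.1. For some $r=\Theta(\epsilon^{-1/(1-\alpha)})$, one can construct in time $O(n\log d+dr^{3\alpha-1})$:*

- *a matrix $\widehat A$ of full column rank, with at most $(1+\epsilon)d$ columns, whose column space contains that of $A$;*
- *a tree decomposition of $\widehat A$ with $N=O(n)$, $W_2=O(dr^{2\alpha-1}\log r)$ and $W_3=O(dr^{3\alpha-1})$.*

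*Proof.* **The recursion.** Since $\alpha<1$, we can fix $\gamma\in(0,1/10]$ with $\frac12+\gamma<(\frac12-\gamma)^\alpha$. We build a binary tree in which each node $v$ has a column set $V_v$, a boundary $\partial_v\subseteq V_v$, and some rows supported in $V_v$. The root has all columns, all rows and an empty boundary. If $|V_v|$ is at most a large constant $k_0$, then $v$ is a leaf, it keeps its rows, and $F_v=V_v$.

Otherwise, apply Lemma 6.1 to the subgraph on $V_v$ with $Z=\partial_v$, and put $F_v=\partial_v\cup S$. One child has columns $X\cup S$ and boundary $(\partial_v\cap X)\cup S$. The other is defined in the same way from $Y$. The support of a row is a clique, so it lies within one of the children, and we pass the row to such a child.

With $k=|V_v|$, each child has between $(\frac12-\gamma)k$ and $2k/3$ columns. Cliques have bounded size, so the construction takes $O(n\log d)$ time. If $|\partial_v|\le C'k^\alpha$ for a large enough constant $C'$, then the boundary of a child has size at most
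$$\big((\tfrac12+\gamma)C'+C_\gamma\big)k^\alpha\le C'\big((\tfrac12-\gamma)k\big)^\alpha.$$
By induction, $|F_v|=O(|V_v|^\alpha)$ at every node.

**Counting copies.** Give the root share $p=1$, and divide the share of each node between its children in proportion to their sizes. The two sizes add up to $|V_v|+|S|$, so
$$|V_v|\le d\,p_v\prod_{z\text{ proper ancestor of }v}\big(1+C_\gamma|V_z|^{\alpha-1}\big).\tag{3}$$
Shares sum to at most one on any antichain, and sizes grow geometrically towards the root. Hence every antichain has total size $O(d)$.

Call the highest nodes with $|V_v|\le r$ *pieces*, where $r\ge k_0$. By (3), their total size is at most $d\exp(O(r^{\alpha-1}))$. This is at most $(1+\epsilon)d$ for a suitable $r=\Theta(\epsilon^{-1/(1-\alpha)})$.

**The matrix and its decomposition.** Give each piece a private copy of its columns, and write its rows in those copies. This defines a block diagonal matrix $\widehat A$. Copying the entries of a vector $x$ gives $\widehat x$ with $\widehat A\widehat x=Ax$.

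The subtree below a piece is a tree decomposition of its block. Indeed, a column follows a unique downward path until it first enters a bag. From then on, it belongs to the bag of every descendant whose column set contains it. We attach these subtrees to a path of empty bags.

Rows sit in leaves, so $N=O(n)$. The nodes with $|V_v|\in(2k/3,k]$ form an antichain, so there are $O(d/k)$ of them. They contribute $O(dk^{2\alpha-1})$ to $W_2$ and $O(dk^{3\alpha-1})$ to $W_3$. Summing over geometrically spaced $k\le r$ gives both bounds.

Finally, run Gaussian elimination on $\widehat A^\top\widehat A$ from the leaves upwards, in time $O(N+W_3)$. A pivot of a Gram matrix vanishes exactly when its column is spanned by earlier columns. Deleting those columns preserves the column space and gives full column rank. ∎

*Proof of Theorem 1.1.* Apply Lemma 6.2 and then Theorem 5.1, both with accuracy $\epsilon/3$. By Lemma 3.3, the result is a cover of $A$ of mass at most $(1+\epsilon/3)^2d\le(1+\epsilon)d$. Rescale it to mass $d$.

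Since $1/\epsilon=\Theta(r^{1-\alpha})$, both $W_3$ and $W_2^2/(\epsilon d)$ are $O(dr^{3\alpha-1}\log^2r)$. This gives the stated time. ∎

**Remark 6.3 (Treewidth).** Splitting also helps when a decomposition of width $\tau$ is given and $\epsilon$ is fixed. Normalize it to have $O(d)$ nodes, each with at most one column that is not in its parent's bag. Removing at most $\epsilon d/(3\tau+3)$ edges leaves subtrees with $O(\tau)$ columns each, and creates at most $\epsilon d/3$ copies. Choose a column basis in each block and run [CCLY19] on it with fast matrix multiplication. The total time is $\widetilde O(n\tau^{\omega-1+o(1)})$, which matches Theorem 1.2(3) for $n=O(d)$.

## 7 Analysis of the Lower Bounds

An *algebraic computation tree* is a finite tree whose nodes either apply $+,-,\times,\div$ to inputs, real constants and earlier results, or branch on the sign of a result. Its cost is its depth plus the number $n$ of outputs. It may depend on the sparsity pattern. A randomized algorithm is a distribution over trees of bounded cost that succeeds on each input with probability at least $2/3$.

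### 7.1 Hidden Rows

Fix integers $m\ge3$ and $s\ge1$. Put $p=40m$ and $\zeta=1/(10d+1)$. For each $j\in[s]$, independently sample:

- a *mark* $i_j$, uniform in $[p]$;
- a matrix $G_j\in\mathbb R^{p\times m}$ whose last column $g_j$ is uniform in $e_{i_j}+[-\zeta,\zeta]^p$, and whose other entries are uniform in $[-1,1]$;
- a matrix $H_j$, uniform in $[-1,1]^{m\times m}$.

For $\theta\in(0,1]^s$, let
$$M_j=G_j\operatorname{diag}(1,\dots,1,\theta_j)H_j.$$
The entries of $M_j$ are bounded by $2m$. Almost surely, $M_j$ has rank $m$ and its column space contains $g_j$.

**Lemma 7.1 (Hidden rows).** *Consider a randomized tree with input $M_1,\dots,M_s$ whose leaves are labelled by subsets of $[s]\times[p]$. Suppose that for every $\theta$, with probability at least $2/3$, it returns a set of size at most $sp/10$ that contains all pairs $(j,i_j)$. Then its depth is $\Omega(sm^\omega)$.*

The proof is in Appendix C.

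### 7.2 Proof of Theorem 1.2

Call row $i$ of $A$ *dominant* if some $x$ satisfies $a_i^\top x=1$ and $|a_{i'}^\top x|\le1/(10d)$ for all $i'\ne i$. From the $M_j$ we will build, with $O(d)$ operations, a matrix $A$ of rank $d\ge sm$ consisting of:

- $d-sm$ *auxiliary* rows, all of them dominant;
- $sp$ *main* rows, indexed by $[s]\times[p]$, of which the marked ones are dominant.

In particular, $n\le40d$.

**Why such a matrix is hard.** Let $w$ be a $(1+\epsilon)$-approximation, where $\epsilon d\le sm$. Then $c=(1+\epsilon)w$ is a cover of mass at most $2d$. Testing the cover inequality on $x$ shows that each dominant row has $c_i\ge1-1/(2d)\ge3/4$. The main rows therefore carry mass at most
$$(1+\epsilon)d-(d-sm)\Big(1-\frac1{2d}\Big)\le\epsilon d+sm+\tfrac12\le3sm.$$
So at most $4sm=sp/10$ main rows have $c_i\ge3/4$, and they include all marked rows. We can list them with $O(n)$ more operations. By Lemma 7.1, computing $w$ costs $\Omega(sm^\omega)$.

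Similarly, a dominant row has leverage score at least $1/(1+n/(10d)^2)\ge1-1/(2d)$. The scores of the main rows thus sum to at most $sm+1/2$, and their estimates sum to at most $3sm$. The same conclusion follows.

In each construction below, we reach exactly $d$ columns by adding new columns, each with its own auxiliary unit row. If the chosen $m$ is less than $3$, the claimed bound is $O(d)$ and follows from the output size.

**Part 3.** Take $m=\tau+1$ and $s=\lfloor d/m\rfloor$, and let $A$ be block diagonal with blocks $M_j$. The treewidth is $\tau$, and $d/2\le sm$. The cost is $\Omega(sm^\omega)=\Omega(d\tau^{\omega-1})$.

**Parts 1 and 2.** We replace each block $M=M_j$ by a planar array that multiplies a vector by $M$. Its variables are $x_{0k}$, $z_{i0}$, $x_{ik}$, $y_{ik}$ and $z_{ik}$, for $i\in[p]$ and $k\in[m]$. The main rows are the forms $z_{im}$. The auxiliary rows are a large constant $\Lambda$ times the forms
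$$z_{i0},\qquad y_{ik}-z_{i,k-1}-x_{i-1,k},\qquad x_{ik}-y_{ik}+z_{i,k-1},\qquad z_{ik}-y_{ik}-(M_{ik}-1)x_{i-1,k}.$$
A block has $b=41m+120m^2$ variables and $b-m$ auxiliary rows.

Draw cell $(i,k)$ as a square of a grid, with $y_{ik}$ at its centre. Put $x_{i-1,k}$, $x_{ik}$, $z_{i,k-1}$ and $z_{ik}$ at the midpoints of its top, bottom, left and right sides. The edges in this cell are four spokes and the segments left–top, left–bottom and top–right. So the dual graph is planar.

When the auxiliary rows vanish, we have $x_{ik}=x_{i-1,k}$ and $z_{ik}=z_{i,k-1}+M_{ik}x_{0k}$. The main rows then evaluate $M(x_{01},\dots,x_{0m})^\top$. Thus $A$ has full column rank, and the marked rows are dominant.

The auxiliary forms are unitriangular in the variables other than the $x_{0k}$. So we can set any one of them to $1/\Lambda$ and the others to zero, using a vector with entries of size $O_m(1/\Lambda)$. For $\Lambda$ large enough in terms of $m$ and $d$, all auxiliary rows are therefore dominant.

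Take $s=\lfloor d/b\rfloor$. For Part 2, choose $m=\lfloor\min\{1/\epsilon,\sqrt d\}/322\rfloor$. Then $s\ge d/(322m^2)$, so $\epsilon d\le sm$. For Part 1, choose $m=\lfloor\sqrt d/322\rfloor$. In both cases the cost is $\Omega(sm^\omega)=\Omega(dm^{\omega-2})$. ∎

## 8 Conclusion

Treewidth governs the worst-case cost of the John ellipsoid, but it can greatly overstate the cost for a given family of graphs. On planar and minor-free graphs, splitting columns and propagating changes lazily give time $\widetilde O(n/\epsilon)$. It remains open whether fast matrix multiplication can attain $d\epsilon^{-(\omega-2)}$ when $n=O(d)$. It is also open whether nearly linear time is possible when the dual graph is a bounded-degree expander.

# Appendix

## A Related Works

**John ellipsoid computation.** The closest work is [CLS+25], which brought the treewidth of the dual graph to this problem. Woodruff and Yasuda [WY24] use a different kind of laziness to speed up tall dense instances. Li, Yu, Jiang, Gao and Han [LYJ+26] improve the dependence on $\epsilon$ after a condition-dependent setup phase. All three use leverage scores of the whole matrix. For graph incidence matrices, nearly linear time already follows from Laplacian solvers [CCLY19]. That approach does not apply to arbitrary entries.

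**Separators and Schur complements.** Approximation by cutting along separators goes back to Lipton and Tarjan [LT80]. Lemma 3.3 is a relative of the fact that submatrices overestimate leverage scores [CLM+15]. The identity in (1) is the Gaussian form of the junction tree representation [LS88]. Schur complements on separator trees are maintained inside interior point methods in [DGG+22, DGL+24].

**Greedy methods.** Raising one weight at a time is classical in optimal design [Wyn70]. Decreasing thresholds are used for submodular maximization in [BV14]. Counting updates by the growth of a determinant is familiar from rarely switching bandit algorithms [APS11].

**Lower bounds.** Musco et al. [MNS+18] reduce triangle detection to computing leverage scores with inverse polynomial error. Our bounds hold at constant error. Lemma C.1 below is a direct-sum version of a theorem of Andrews [And22], and follows his strategy and the degeneration to principal minors of [AF22]. A recent preprint gives $\omega\le9/4$ [Ope26], which would make the nested dissection term in Table 1 equal to $d^{9/8}$.

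## B Proof of Lemma 6.1

Call a component *heavy* if it has more than $\gamma k/2$ vertices or more than $\gamma|Z|/2$ vertices of $Z$. In each round, remove a separator from every heavy component and add it to $S$. There are at most $4/\gamma$ heavy components at any time. After $j$ rounds, each has at most $(2/3)^jk$ vertices. So the process ends with $|S|=O(k^\alpha)$, in time $O(k)$.

Now assign half of each remaining component to $X$, fractionally. While three components are fractional, change their fractions so as to preserve the fractional values of $|X|$ and $|X\cap Z|$, until one fraction becomes $0$ or $1$. This is possible because there are three unknowns and two equations. At most two fractional components remain, and we round them arbitrarily. Let $Y$ consist of the components not assigned to $X$. No component is heavy, so the bounds follow. ∎

## C Proof of Lemma 7.1

### C.1 Multiples of Many Determinants

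The *multiplicative complexity* of a polynomial is the least number of nonscalar multiplications in a division-free circuit computing it. We use three classical results over $\mathbb C$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

- **Borel's fixed point theorem** [Bor91]. A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.
- **The Baur–Strassen theorem** [BS83]. If a polynomial has multiplicative complexity $C$, then all its first partial derivatives can be computed together with $3C$ nonscalar multiplications.
- **Schönhage's asymptotic sum inequality** [Sch81]. The direct sum of $s'$ copies of the $q\times q$ matrix multiplication tensor has border rank at least $s'q^\omega$.

**Lemma C.1.** *Let $f\ne0$ be a polynomial in the entries of $m\times m$ matrices $H_1,\dots,H_s$, divisible by $\det H_j$ for all $j\in J$. If $f$ is a limit of polynomials of multiplicative complexity at most $C$, then $6C\ge|J|\lfloor m/3\rfloor^\omega$.*

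*Proof.* The polynomials of multiplicative complexity at most $C$ form a constructible cone in the space of polynomials of degree at most $2^C$. Its closure $\mathcal X$ is therefore an algebraic cone, and it is invariant under linear substitutions. Let $\mathcal Y$ be the subspace of multiples of $\prod_{j\in J}\det H_j$.

Multiply each $H_j$ on the left by an invertible lower triangular matrix and on the right by an invertible upper triangular matrix. These substitutions form a connected solvable group that preserves $\mathcal X\cap\mathcal Y$. By Borel's theorem, some nonzero $g\in\mathcal X\cap\mathcal Y$ is fixed up to scalars.

Let $\Delta_k$ be the $k$-th leading principal minor. By LU factorization, the tuples with all $\Delta_k(H_j)\ne0$ form one dense orbit, so $g$ has no zero among them. The minors are irreducible. Hence, after scaling,
$$g=\prod_{j,k}\Delta_k(H_j)^{e_{jk}},\qquad e_{jk}\ge0,\qquad e_{jm}\ge1\ \text{ for }j\in J.$$

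Let $q=\lfloor m/3\rfloor$. For $j\notin J$, substitute the identity for $H_j$. For $j\in J$, substitute
$$\begin{pmatrix}I&X_j&0\\0&I&Y_j\\Z_j&0&I\end{pmatrix}$$
with $q\times q$ blocks, padded by an identity matrix. Expanding in cycles gives
$$\Delta_k(H_j)=1+\sum_{a\in[q]:\ 2q+a\le k}(Z_jX_jY_j)_{aa}+(\text{terms of degree at least }6).$$
So the part of $g$ that is trilinear in $(X,Y,Z)$ is
$$\sum_{j\in J}\sum_{a\in[q]}\Big(\sum_{k\ge2q+a}e_{jk}\Big)(Z_jX_jY_j)_{aa}.$$
All coefficients are positive. After rescaling the rows of the $Z_j$, this is a direct sum of $|J|$ matrix multiplication tensors.

On the other hand, take any polynomial in $(X,Y,Z)$ of multiplicative complexity at most $C$. Its $Z$-derivatives can be computed with $3C$ multiplications. Their quadratic parts lie in the span of $3C$ products of linear forms, one for each multiplication. Their $(X,Y)$-bilinear parts thus lie in the span of $6C$ rank-one bilinear forms. So the trilinear part of the polynomial has tensor rank at most $6C$.

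Passing to the limit, the direct sum above has border rank at most $6C$. Schönhage's inequality completes the proof. ∎

### C.2 The Limiting Path

*Proof of Lemma 7.1.* Let $\mathcal T$ be the depth. Put $\theta_j=\exp(-h^j)$ and let $h\to\infty$.

A nonzero polynomial $f$ in the entries of the $M_j$ becomes a nonzero polynomial in $(G,H,\theta)$. It has a unique leading term $\theta^{\lambda(f)}c_f(G,H)$, found by minimizing the exponent of $\theta_s$, then that of $\theta_{s-1}$, and so on. For almost every $(G,H)$, the sign of $f$ eventually equals the sign of $c_f$.

The parameter $\theta_j$ only multiplies the outer product of $g_j$ with the last row of $H_j$. Hence $c_f$ is homogeneous of degree $\lambda_j(f)$ in $g_j$, and also in that row.

For each tree and almost every $(G,H)$, the computation path is therefore eventually constant. By bounded convergence and averaging, we can fix a tree whose limiting path succeeds with probability at least $2/3$.

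**Some path involves most blocks.** Along a path $\pi$, keep a numerator and a denominator for each result. Let $f_\pi$ be the product of all of these that are not identically zero. It has multiplicative complexity $O(\mathcal T)$. Put
$$J(\pi)=\{j:\lambda_j(f_\pi)>0\}.$$
If $j\notin J(\pi)$, then none of the leading coefficients along $\pi$ depends on $g_j$. So the event that $\pi$ is the limiting path is independent of $i_j$.

Suppose $|J(\pi)|\le s/2$ for every $\pi$. If $\pi$ returns at most $sp/10$ pairs, then some $j\notin J(\pi)$ occurs in at most $p/5$ of them. Conditional on $\pi$, the pair $(j,i_j)$ is returned with probability at most $1/5$. The overall success probability is then at most $1/5$, a contradiction. So we can fix a path $\pi$ with $|J(\pi)|>s/2$. Write $\theta^\lambda c(G,H)$ for the leading term of $f_\pi$.

**Divisibility.** Let $j\in J(\pi)$. By homogeneity, $c$ vanishes when the last row of $H_j$ is zero.

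Adding $\beta$ times row $l<m$ of $H_j$ to its last row has the same effect on $M_j$ as adding $\theta_j\beta g_j$ to column $l$ of $G_j$. The latter substitution changes each term of $f_\pi$ only by terms of higher order in $\theta_j$. So $c$ is invariant under these row operations.

Thus $c$ vanishes whenever the last row of $H_j$ is a linear combination of the others. Such matrices are dense in the hypersurface $\det H_j=0$, so $\det H_j$ divides $c$.

Finally, fix $G$ such that $c(G,\cdot)$ is not the zero polynomial. For fixed $G$ and $\theta$, the matrices $M_j$ are linear in $H$. Hence $c(G,\cdot)=\lim\theta^{-\lambda}f_\pi$ is a limit of polynomials in $H$ of multiplicative complexity $O(\mathcal T)$. Lemma C.1 gives $\mathcal T=\Omega(sm^\omega)$. ∎

## D Limitations

We count exact arithmetic operations and do not analyze bit complexity or numerical stability. The lower bounds concern algorithms that output weights or scores, and the model has no square root or floor operation. The separation between John weights and leverage scores is polynomial only if $\omega>2$.
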